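\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, cite, geometry}

\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\relint}{relint}
\newcommand{\iprod}[2]{\left\langle {#1}, {#2} \right\rangle}

\title{Concentric cylinders suffice:\\
a short proof that spectrahedra realise all facial dimension signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Roshchina and Tun\c{c}el proved that every nonempty finite set $I$ of nonnegative integers is the set of face dimensions of a facially exposed convex set defined by $|I|-1$ convex quadratic inequalities, and that this set can be taken compact when $0\in I$. We give a short proof from the definitions. For each desired codimension $k$ we impose the inequality $x_1^2+\cdots+x_k^2\leq k$. The last inequality that is active at a point then gives both the dimension of the minimal face of that point and a linear function exposing it. As a by-product of the method, we answer two questions of Roshchina and Tun\c{c}el on the least number of inequalities needed when $I$ consists of the first squares or the first triangular numbers.
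\end{abstract}

\vspace{0.5cm}

{\bf MSC:} 90C22, 90C25, 52A20

\section{Introduction}

When a linear function is maximised over a convex set, the optimal solutions form a face. The dimensions of the faces therefore govern how far from unique an optimal solution can be. For a polyhedron these dimensions are consecutive integers, while for a Euclidean ball all intermediate dimensions are missing. This paper gives an elementary explanation of why convex quadratic constraints can produce every pattern of gaps.

A \emph{face} of a convex set $C\subseteq\R^d$ is a convex subset $F\subseteq C$ that contains the points $y,z\in C$ whenever it meets the open segment $(y,z)$. We consider nonempty faces only, and call a face \emph{proper} if it differs from $C$. A face is \emph{exposed} if it is the intersection of $C$ with a supporting hyperplane, and $C$ is \emph{facially exposed} if all its proper faces are exposed. The \emph{facial dimension signature} of $C$ is the set of dimensions of the affine hulls of its faces.

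Roshchina, Sang and Yost \cite{RSY} realised every signature containing zero by a Minkowski sum of Euclidean balls. Their argument is a short induction, but the resulting sets are in general not facially exposed. Roshchina and Tun\c{c}el then obtained the following stronger result \cite[Theorem~1.1]{RT}. (Our references to their paper are to its arXiv version of August 2024.)

\begin{theorem}[Roshchina and Tun\c{c}el]\label{thm:main}
Let $I$ be a nonempty finite set of nonnegative integers and let $d=\max I$. Then $I$ is the facial dimension signature of a closed convex set $S\subseteq\R^d$ which is
\begin{enumerate}
\item\label{it:exposed} facially exposed;
\item\label{it:count} defined by $|I|-1$ convex quadratic inequalities;
\item\label{it:compact} compact if $0\in I$.
\end{enumerate}
\end{theorem}

To our knowledge, the original proof is the only one available. The recent work of Ma and Sun \cite{MS} on the signatures of a convex body and its polar uses the theorem as an input. The proof in \cite{RT} intersects a ball with off-centre cylinders, whose radius and displacement are tuned so that no two cylinder boundaries meet within the ball. It finds the faces with the help of nine lemmas on minimal faces, intersections, direct sums, balls and cylinders. The cases $|I|=1$ and $0\notin I$ are treated separately. Exposedness comes from the general fact, due to Ramana and Goldman \cite{RG}, that \emph{spectrahedra} (solution sets of linear matrix inequalities) are facially exposed.

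We keep from \cite{RT} the idea of using one cylinder for each dimension, with nested axes. Our observation is that the nesting makes it unnecessary to keep the boundaries apart: where several of them meet, the cylinder with the smallest axis determines the face. The cylinders can then be concentric, and a single computation describes and exposes all the faces. There are no parameters to tune and no cases on $I$, and we need neither the calculus of faces nor the theorem of Ramana and Goldman.

Intersections of concentric coordinate cylinders are familiar in statistics. They are the dual unit balls of the latent group Lasso norms of Obozinski, Jacob and Vert \cite{OJV}, which are designed to select unions of groups of coordinates. Weighting a group by the square root of its size, as we do, is customary for the group Lasso \cite{YL}. We have not seen these sets used to prescribe facial dimensions.

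The same computation works for cylinders that are not nested, and this leads to optimal representations of some signatures.

\begin{theorem}\label{thm:optimal}
Let $n$ be a positive integer and let $I$ be one of the sets
\[
\{0,1,2,\dots,n\},\qquad \{0,1,4,\dots,n^2\},\qquad \{0,1,3,\dots,n(n+1)/2\}.
\]
The least number of convex quadratic inequalities whose solution set has facial dimension signature $I$ is $\lceil\log_2(n+1)\rceil$.
\end{theorem}

The first case is contained in \cite[Corollary~3.2]{RT}. The other two sets are the signatures of the complex and real positive semidefinite cones, and these cases answer Questions~2 and~3 of \cite[Section~4.1]{RT}.

Section~\ref{sec:general} contains the whole proof of Theorem~\ref{thm:main}: the set is defined in Section~\ref{sec:construction}, three textbook facts are recalled in Section~\ref{sec:facts}, and the argument is in Section~\ref{sec:proof}. Section~\ref{sec:efficient} is a supplement that proves Theorem~\ref{thm:optimal}. We close with two questions in Section~\ref{sec:conclusions}.

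\section{General construction}\label{sec:general}

\subsection{Construction}\label{sec:construction}

Let $K:=\{d-i\,:\,i\in I\}$ be the set of desired codimensions, and note that $0\in K$. Define
\begin{equation}\label{eq:S}
S:=\left\{x\in\R^d\,:\,x_1^2+\cdots+x_k^2\leq k\ \text{ for all } k\in K\right\}.
\end{equation}
Writing $P_kx:=(x_1,\dots,x_k,0,\dots,0)$, the inequality with index $k$ is $\|P_kx\|^2\leq k$. We call an inequality \emph{active} at $x$ if it holds there with equality. The one with index $0$ reads $0\leq0$ and is always active, so for every $x\in S$ we may put
\[
k(x):=\max\{k\in K\,:\,\|P_kx\|^2=k\}.
\]
We will see that the minimal face containing $x$ is obtained by freezing the first $k(x)$ coordinates.

For example, $I=\{0,1,2,3\}$ gives a slab, a cylinder and a ball:
\[
x_1^2\leq1,\qquad x_1^2+x_2^2\leq2,\qquad x_1^2+x_2^2+x_3^2\leq3.
\]
The minimal faces of $(0,0,0)$, $(1,0,0)$, $(1,1,0)$ and $(1,1,1)$ have dimensions $3$, $2$, $1$ and $0$. Omitting the slab gives the signature $\{0,1,3\}$, omitting the cylinder gives $\{0,2,3\}$, and omitting the ball gives $\{1,2,3\}$.

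\subsection{Elementary facts from convex geometry}\label{sec:facts}

As usual, $\relint F$ is the interior of $F$ within its affine hull. The following facts are standard (see \cite[Sections~6 and~18]{Rock}). We prove them to keep the argument self-contained.

\begin{lemma}\label{lem:basic}
Let $C\subseteq\R^d$ be convex.
\begin{enumerate}
\item\label{it:max} If a linear function attains its maximum on $C$, then its maximisers form a face, which is exposed if it is proper.
\item\label{it:relint} Every face of $C$ has a relative interior point.
\item\label{it:unique} Two faces of $C$ with a common relative interior point are equal.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{it:max} The maximisers form a convex set. If an inner point of a segment in $C$ is a maximiser, then so are both endpoints. If this face is proper, then the function is nonzero and defines the required hyperplane.

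\ref{it:relint} A maximal affinely independent subset of a face spans a simplex that lies in the face and has the same affine hull. Take its barycentre.

\ref{it:unique} Let $E,F$ be faces, $x\in\relint E\cap\relint F$ and $y\in E\setminus\{x\}$. The segment from $y$ to $x$ extends beyond $x$ within $E$. Since $F$ is a face containing $x$, we get $y\in F$. Thus $E\subseteq F$, and by symmetry $E=F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
The set $S$ in \eqref{eq:S} is closed and convex. Discarding $0\leq0$ leaves $|I|-1$ inequalities, which gives \ref{it:count}. If $0\in I$, then $d\in K$ and $\|x\|^2\leq d$ on $S$, which gives \ref{it:compact}.

Fix $x\in S$, write $k=k(x)$, and let
\[
A:=\{y\in\R^d\,:\,P_ky=P_kx\},\qquad F_x:=S\cap A.
\]
Every $y\in S$ satisfies $\|P_ky\|^2\leq k=\|P_kx\|^2$, and so
\begin{equation}\label{eq:key}
\|P_ky-P_kx\|^2=\|P_ky\|^2+\|P_kx\|^2-2\iprod{P_kx}{y}\leq2\iprod{P_kx}{x-y}.
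\end{equation}
The right-hand side is therefore positive for $y\in S\setminus A$, and it vanishes for $y\in A$. Hence $F_x$ is the set of maximisers of $\iprod{P_kx}{\cdot}$ on $S$. By Lemma~\ref{lem:basic}\ref{it:max} it is a face, exposed if proper.

The inequalities with index at most $k$ hold on all of $A$, since they involve only the first $k$ coordinates. Those with larger index are strict at $x$ by the choice of $k$, so they hold near $x$. Thus $F_x$ contains a neighbourhood of $x$ in $A$, and consequently
\[
x\in\relint F_x,\qquad \dim F_x=d-k(x)\in I.
\]

Given any face $F$ of $S$, pick $x\in\relint F$ by Lemma~\ref{lem:basic}\ref{it:relint}. Then $F=F_x$ by Lemma~\ref{lem:basic}\ref{it:unique}. So $S$ is facially exposed, and its signature is contained in $I$.

Finally, for $k\in K$ let $x=(1,\dots,1,0,\dots,0)$ have exactly $k$ ones. Then $\|P_jx\|^2=\min\{j,k\}$ for all $j\in K$, so $x\in S$ and $k(x)=k$. Hence $\dim F_x=d-k$, and every element of $I$ occurs.
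\end{proof}

\section{Efficient realisations}\label{sec:efficient}

We now prove Theorem~\ref{thm:optimal}, by extending the construction and matching it with a counting bound.

\subsection{Cylinders that are not nested}

For a finite set $N$ and $G\subseteq N$, let $P_G$ be the projection of $\R^N$ that replaces the coordinates outside $G$ by zeros.

\begin{lemma}\label{lem:groups}
Let $G_1,\dots,G_m\subseteq N$. The set
\[
S:=\left\{x\in\R^N\,:\,\|P_{G_j}x\|^2\leq|G_j|\ \text{ for } j=1,\dots,m\right\}
\]
is facially exposed, and its signature consists of the numbers $|N\setminus\bigcup_{j\in J}G_j|$ with $J\subseteq\{1,\dots,m\}$.
\end{lemma}

\begin{proof}
For $x\in S$, let $J(x)$ index the active inequalities, and put $U(x):=\bigcup_{j\in J(x)}G_j$ and $a:=\sum_{j\in J(x)}P_{G_j}x$. Let $A$ be the affine space of points that agree with $x$ on $U(x)$. Applying the computation \eqref{eq:key} to each active inequality and adding, we obtain
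\[
\sum_{j\in J(x)}\|P_{G_j}y-P_{G_j}x\|^2\leq2\iprod{a}{x-y}\qquad\text{for all } y\in S.
\]
So $F_x:=S\cap A$ is the set of maximisers of $\iprod{a}{\cdot}$ on $S$. The active inequalities hold on $A$ and the others hold near $x$. Hence $x\in\relint F_x$ and $\dim F_x=|N\setminus U(x)|$. By Lemma~\ref{lem:basic}, the sets $F_x$ are exactly the faces of $S$, and the proper ones are exposed.

It remains to obtain every union $U=\bigcup_{j\in J}G_j$ as some $U(x)$. Let $x$ be the indicator vector of $U$. Then $\|P_{G_j}x\|^2=|G_j\cap U|$, so $x\in S$, and $j\in J(x)$ exactly when $G_j\subseteq U$. Therefore $U(x)=U$.
\end{proof}

\subsection{A lower bound}

As in the proof of \cite[Theorem~1.2]{RT}, we view a face locally as an intersection of subspaces, one for each active inequality. We use in addition that each of these subspaces depends only on the inequality, and not on the point.

\begin{lemma}\label{lem:lower}
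If $C$ is the solution set of $m$ convex quadratic inequalities, then its signature has at most $2^m$ elements.
\end{lemma}

\begin{proof}
Write the inequalities as $f_j(x):=\iprod{Q_jx}{x}+\iprod{b_j}{x}+c_j\leq0$, with $Q_j$ symmetric positive semidefinite. The function $f_j$ is invariant under translations by the subspace
\[
L_j:=\{v\,:\,Q_jv=0,\ \iprod{b_j}{v}=0\}.
\]
Let $F$ be a face of $C$, let $x\in\relint F$, and let $J:=\{j\,:\,f_j(x)=0\}$. We claim that the linear space $V$ parallel to the affine hull of $F$ equals $\bigcap_{j\in J}L_j$, the empty intersection being the whole space.

If $v\in V$, then $x\pm\varepsilon v\in C$ for some $\varepsilon>0$. For $j\in J$ this gives
\[
0\geq f_j(x\pm\varepsilon v)=\varepsilon^2\iprod{Q_jv}{v}\pm\varepsilon\bigl(2\iprod{Q_jv}{x}+\iprod{b_j}{v}\bigr).
\]
Adding the two inequalities yields $\iprod{Q_jv}{v}\leq0$. Hence $Q_jv=0$, and then $\iprod{b_j}{v}=0$, so $v\in L_j$. Conversely, if $v\in\bigcap_{j\in J}L_j$, then $x\pm\varepsilon v\in C$ for small $\varepsilon>0$, because the remaining inequalities are strict at $x$. Both points lie in the face $F$, so $v\in V$.

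Thus $\dim F$ is determined by $J$, for which there are at most $2^m$ choices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}

\begin{proof}
Let $m:=\lceil\log_2(n+1)\rceil$. In each case $|I|=n+1$, so at least $m$ inequalities are needed by Lemma~\ref{lem:lower}.

For the construction we start from binary blocks, as in \cite[Section~3.1]{RT}. Since $2^{m-1}\leq n<2^m$, the number $s:=n-2^{m-1}+1$ satisfies $1\leq s\leq2^{m-1}$. Partition $\{1,\dots,n\}$ into blocks $B_1,\dots,B_m$ with $|B_j|=2^{j-1}$ for $j<m$ and $|B_m|=s$. Unions of blocks that omit $B_m$ have all sizes from $0$ to $2^{m-1}-1$, and those that include $B_m$ have all sizes from $s$ to $n$. Hence
\[
t_J:=n-\Bigl|\bigcup_{j\in J}B_j\Bigr|,\qquad J\subseteq\{1,\dots,m\},
\]
takes exactly the values $0,1,\dots,n$.

In the three cases let $N$ be, respectively,
\[
\{1,\dots,n\},\qquad\{(p,q)\,:\,1\leq p,q\leq n\},\qquad\{(p,q)\,:\,1\leq p\leq q\leq n\},
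\]
and let $G_j$ consist of the elements of $N$ with at least one entry in $B_j$. An element lies outside $\bigcup_{j\in J}G_j$ exactly when all its entries lie outside $\bigcup_{j\in J}B_j$. The number of such elements is $t_J$, $t_J^2$ and $t_J(t_J+1)/2$, respectively. So Lemma~\ref{lem:groups} realises $I$ with $m$ inequalities.
\end{proof}

\section{Conclusions and open problems}\label{sec:conclusions}

Every facial dimension signature in $\R^d$ with maximum $d$ is realised by a subsystem of one fixed system, $x_1^2+\cdots+x_k^2\leq k$ for $k=1,\dots,d$, in which each inequality contributes exactly one dimension. By Theorem~\ref{thm:main} and Lemma~\ref{lem:lower}, the least number of convex quadratic inequalities realising $I$ lies between $\lceil\log_2|I|\rceil$ and $|I|-1$. We leave two questions about this number.

\renewcommand{\theenumi}{\arabic{enumi}.}
\begin{enumerate}
\item Which signatures, besides those of Theorem~\ref{thm:optimal}, attain the lower bound?
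\item How does this number grow when $I$ consists of zero and the first $n$ primes? This family was proposed in \cite[Section~4.1]{RT}.
\end{enumerate}

\end{document}
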